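\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}

\title{Short Proofs for Softmax Attention on Gaussian Mixtures\\[4pt]
\large\itshape A Spare Coordinate, a Trace, and a Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an infinite prompt drawn from a Gaussian mixture with shared covariance, a softmax head is the sum of a linear map and a bounded gate. Gabet, Boursier and Boyer used this fact to separate softmax from linear attention. For two spherical components whose centers have equal norm, they showed that two softmax heads compute the Bayes denoiser, that one head does so exactly when the component and noise variances agree, and that linear attention stays a positive distance from the Bayes risk. We give a simpler proof of this theorem at full strength. A single rank-one correction gives the two heads for every position of the centers, and the one-head obstruction comes from the trace of one Jacobian. We also give short proofs of their four theorems on classification, using an inequality for the logistic residual in place of Morse--Bott theory.

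\medskip
\noindent\textbf{Keywords}\enspace softmax attention $\cdot$ Gaussian mixtures $\cdot$ denoising $\cdot$ strict saddles $\cdot$ gradient flow
\end{abstract}

\section{Introduction}

A softmax head lets each query decide which part of the prompt to read. A linear head weighs the parts of the prompt in the same way for every query. To turn this contrast into a theorem, one needs a model in which choosing matters and both kinds of head can be computed.

\citet{gbb} found such a model in infinite prompts drawn from a Gaussian mixture. Their separation theorem concerns denoising, where the optimal predictor must infer which cluster produced the query. It gives the exact number of softmax heads required, and shows that linear attention falls short at any depth. Four companion theorems concern linear discriminant analysis (LDA), where no selection is needed and the issue is whether a softmax head can be trained.

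Our main purpose is to simplify the proof of the separation theorem. We also treat the four companions, so that all five theorems in the main text of \citet{gbb} are proved here under their original hypotheses. The proofs use calculus, linear algebra and standard Gaussian formulas. No result of that paper is assumed.

\paragraph{Contributions.} There are three simplifications.
\begin{itemize}
\item \textbf{Two heads: use a spare coordinate.}
The original proof has one construction for non-collinear centers and another for opposite centers. We use one formula for both (Theorem~\ref{thm:main}(i)). The second head copies a coordinate of the query into a direction that the gate ignores, and its value matrix has rank at most one.
\item \textbf{One head: take a trace.}
The original proof matches two sigmoid maps through their level hyperplanes and limiting values, and then makes an eigenvector computation for each of the two possible orientations. We differentiate at the origin and take the trace (Theorem~\ref{thm:main}(ii)). The gate never has to be identified, and there are no cases.
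\item \textbf{Classification: bound the risk by the residual.}
One lemma on the logistic residual leads to both landscape theorems and both convergence theorems (Theorems~\ref{thm:eff}--\ref{thm:krylov}). We need no Hessian kernels, preimage theorem or Morse--Bott lemma, and no separate bounds on the matrix factors.
\end{itemize}

\paragraph{Related work.}
Attention was formulated on measures by \citet{vuckovic}, and Gaussian prompts are treated by \citet{boursier}. Attention as a denoiser is studied by \citet{smart25,smart26}. All five theorems below, and Proposition~\ref{prop:head}, are due to \citet{gbb}, whose proofs are the only earlier ones we know. From their denoising argument we keep the use of heads that share the Bayes gate and the comparison of linear parts by boundedness. A shear already occurs in their construction for opposite centers, and our proof of the linear gap is a condensed form of theirs. Subtracting two softmax heads to obtain an approximately linear one appears in \citet{oswald} and \citet{he}; the cancellation used here is exact.

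For classification, the partial convexity behind Theorem~\ref{thm:eff}, the invariant subspace and its conservation law come from \citet{gbb}. They also pair the residual with the score error, in their study of singular critical points. The saddle mechanism is familiar from linear networks \citep{nouiehed}, as is the use of conserved imbalance to obtain a rate \citep{min}. Lemma~\ref{lem:length} is the classical argument of \citet{polyak} and \citet{loj}. \citet{rebjock} show that the Polyak--\L ojasiewicz inequality is locally equivalent to the Morse--Bott property. In the present model the inequality is the easier one to check.

\section{Population Attention with a Shared Covariance}
\label{sec:heads}

\paragraph{Softmax and linear heads.}
Given a prompt law $\mu$ on $\R^d$ and matrices $U,V\in\R^{d\times d}$, the two kinds of head map a query $z$ to
\[
T_{U,V}[\mu](z)=\frac{\int e^{y^\top Uz}\,Vy\,\mathrm d\mu(y)}{\int e^{y^\top Uz}\,\mathrm d\mu(y)},
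\qquad
T^{\rm lin}_{U,V}[\mu](z)=\int (y^\top Uz)\,Vy\,\mathrm d\mu(y).
\]
We write $\sigma(t)=1/(1+e^{-t})$. Norms are Euclidean for vectors and Frobenius for matrices.

\paragraph{A closed form on mixtures.}
Both tasks start from the following computation.

\begin{proposition}[Linear part and gate]
\label{prop:head}
Let $\mu=\sum_{k=1}^M\pi_k\cN(m_k,S)$ with $S$ positive semidefinite. Then
\[
T_{U,V}[\mu](z)=V\Bigl(SUz+\sum_k\alpha_k(Uz)\,m_k\Bigr),
\qquad
\alpha_k(q)=\frac{\pi_ke^{q^\top m_k}}{\sum_\ell\pi_\ell e^{q^\top m_\ell}}.
\]
\end{proposition}
See Appendix~\ref{app:heads} for the proof.

\section{Denoising: A Spare Coordinate and a Trace}
\label{sec:den}

The Bayes denoiser and every softmax head can be written with the same bounded function $B$. We record three properties of $B$, from which the main theorem follows.

\subsection{The denoiser and the heads share a gate}

Let $d\ge2$ and $\gamma,\xi>0$. Let $X\sim\sum_{k=1}^2\pi_k\cN(m_k,\gamma^2I_d)$, with positive weights, $m_1\ne m_2$ and $\|m_1\|=\|m_2\|$. We observe $Z=X+\varepsilon$, where $\varepsilon\sim\cN(0,\xi^2I_d)$ is independent of $X$, and the prompt is the law $\mu_Z$ of $Z$. The risk $\cR_{\rm sq}(f)=\E\|X-f(Z)\|^2$ is minimized by $f^\star(z)=\E[X\mid Z=z]$. Set
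\[
\nu=\gamma^2+\xi^2,\qquad a=\xi^2/\nu\in(0,1),\qquad \Delta=m_1-m_2,\qquad e=\Delta/\|\Delta\|,
\]
\[
B(z)=\sum_k\alpha_k(z/\nu)\,m_k
=m_2+\sigma\Bigl(\log\frac{\pi_1}{\pi_2}+\frac{\Delta^\top z}{\nu}\Bigr)\Delta .
\]
Writing $U=W/\nu$, we have (Appendix~\ref{app:forms})
\begin{equation}
f^\star(z)=(1-a)z+aB(z),
\qquad
T_{W/\nu,V}[\mu_Z](z)=V\bigl(Wz+B(Wz)\bigr).
\label{eq:forms}
\end{equation}
The three properties can be read off the formula for $B$. It is bounded. It depends on $z$ only through $e^\top z$. Its Jacobian at the origin, $J=\pi_1\pi_2\Delta\Delta^\top/\nu$, has positive trace.

\subsection{Two heads, one head, and linear heads}

Let $\mathcal F_{\rm sm}$ consist of the finite sums of softmax heads on $\mu_Z$. Let $\mathcal F_{\rm lin}$ consist of the linear-attention networks, built from linear heads by finitely many sums and compositions. Residual connections are allowed, and the prompt may change between layers in any way that does not depend on the query.

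\begin{theorem}[Main theorem: head count and separation]
\label{thm:main}
In the setting above:
\begin{enumerate}
\item[(i)] Some pair of heads satisfies $T_{U_1,V_1}[\mu_Z]+T_{U_2,V_2}[\mu_Z]=f^\star$ on all of $\R^d$.
\item[(ii)] The equation $T_{U,V}[\mu_Z]=f^\star$ has a solution $(U,V)$ if and only if $\gamma^2=\xi^2$.
\item[(iii)] $\displaystyle\inf_{f\in\mathcal F_{\rm sm}}\cR_{\rm sq}(f)=\cR_{\rm sq}(f^\star)<\inf_{f\in\mathcal F_{\rm lin}}\cR_{\rm sq}(f)$.
\end{enumerate}
\end{theorem}
The complete proof is in Appendix~\ref{app:main}.

\paragraph{What the second head does.}
Rescaling the directions orthogonal to $e$ leaves the gate unchanged. One head can therefore match $f^\star$ up to a multiple of $(e^\top z)e$. A second head repeats the first, but also copies $e^\top z$ into a direction $n\perp e$. Before the value matrices are applied, the two outputs differ by exactly $(e^\top z)n$. Sending $n$ to a multiple of $e$ supplies the missing term.

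\paragraph{Why one head is rigid.}
For a single head, the linear parts force $VW=(1-a)I_d$, and the gates force $VJW=aJ$. The first equation makes $VJW$ similar to $(1-a)J$. Similar matrices have the same trace, so $1-a=a$.

\section{Classification: The Residual Controls the Risk}
\label{sec:lda}

We next consider the four theorems on LDA. In this section and Appendix~\ref{app:lda}, the symbols $X$, $\Delta$ and $f^\star$ refer to the classification problem.

\subsection{The predictor with a centered gate}

Let $Y\in\{-1,1\}$ have $\mathbb P(Y=1)=\pi_+\in(0,1)$, and let $X\mid Y\sim\cN(m_Y,\Gamma)$, with $\Gamma$ positive definite and $m_1\neq m_{-1}$. Put
\[
\Delta=m_1-m_{-1},\qquad \bar m=\tfrac12(m_1+m_{-1}),\qquad s_0=\log\frac{\pi_+}{1-\pi_+}.
\]
Bayes' rule gives $\mathbb P(Y=1\mid X)=\sigma(f^\star(X))$, where
\[
f^\star(x)=w^{\star\top}x+b^\star,\qquad w^\star=\Gamma^{-1}\Delta\neq0,\qquad b^\star=s_0-\bar m^\top w^\star .
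\]
A head reads tokens $(X,Y)\in\R^{d+1}$, receives the query $(x,0)$, and returns its last coordinate. Only the first $d$ rows $(U_{11}\ \ u_{12})$ of $U^\top$ and the last row $(v_{21}^\top\ \ v_{22})$ of $V$ matter. Abbreviate $A=U_{11}$ and $v=v_{21}$, and let $\theta=(A,u_{12},v,v_{22})$. The output is (Appendix~\ref{app:model})
\begin{equation}
f_\theta(x)=w^\top x+b+r\,\sigma(s_0+s^\top x),
\label{eq:score}
\end{equation}
where
\[
(w,b,r,s)=\Phi(\theta):=\bigl(A\Gamma v,\ \ v^\top m_{-1}-v_{22},\ \ v^\top\Delta+2v_{22},\ \ 2u_{12}+A\Delta\bigr).
\]
Center the gate by setting $\varphi_s(x)=\sigma(s_0+s^\top x)-\frac12$. Since $b+r/2=\bar m^\top v$,
\begin{equation}
f_\theta(x)=x^\top A\Gamma v+\bar m^\top v+r\,\varphi_s(x).
\label{eq:centered}
\end{equation}
The map $\theta\mapsto(A,v,r,s)$ is a linear bijection. In these coordinates the affine part and the gate have no parameter in common.

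\subsection{Minimizers and strict saddles}

Let $\widetilde\cR(w,b,r,s)$ be the logistic risk $\E\log(1+e^{-Yf(X)})$ of the score $f$ in~\eqref{eq:score}, with its four coefficients free, and let $\cR=\widetilde\cR\circ\Phi$. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

\begin{theorem}[Critical points in effective coordinates]
\label{thm:eff}
The critical set and the set of global minimizers of $\widetilde\cR$ both equal $\cE_1\cup\cE_2$, where
\[
\cE_1=\{(w^\star,b^\star,0,s):s\in\R^d\},\qquad
\cE_2=\{(w^\star,b^\star-r\sigma(s_0),r,0):r\in\R\}.
\]
\end{theorem}

\begin{theorem}[Critical points in attention coordinates]
\label{thm:saddle}
With $\Theta_i=\Phi^{-1}(\cE_i)$, the global minimizers of $\cR$ form the set $\Theta_1\cup\Theta_2$. When $\bar m\ne0$, all other critical points are strict saddles, so none of them is a local minimum.
\end{theorem}

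The proofs in Appendix~\ref{app:landscape} study the residual $\sigma(f)-\sigma(f^\star)$. If it is orthogonal to $x$, $1$ and $\varphi_s$, then $f$ is optimal. At a critical point of $\cR$ with $\bar m\neq0$, this can fail only if $v=0$, and there the bilinear term of~\eqref{eq:centered} produces a saddle.

\subsection{Convergence of gradient flow}

Gradient flow means $\dot\theta_t=-\nabla\cR(\theta_t)$, with the Euclidean gradient in the original parameter $\theta$.

\begin{theorem}[Local exponential convergence]
\label{thm:local}
Let $\bar m\neq0$, and let $\theta^\star\in\Theta_1$ have $s(\theta^\star)\ne0$. Given any neighborhood of $\theta^\star$, a flow started close enough to $\theta^\star$ is defined for all $t\geq0$, stays in that neighborhood, and converges exponentially to some $\theta_\infty\in\Theta_1$. Hence $f_{\theta_\infty}=f^\star$.
\end{theorem}

For the last theorem, suppose that $m_1=-m_{-1}=m$ and $\pi_+=\frac12$. Let $P_K$ be the orthogonal projector onto $K=\operatorname{span}\{m,\Gamma m,\dots,\Gamma^{d-1}m\}$, and set
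\[
\mathcal I_K=\{\theta:\ u_{12}=0,\ v_{22}=0,\ P_Kv=0,\ AP_K=0\}.
\]

\begin{theorem}[Exponential convergence in the symmetric case]
\label{thm:krylov}
Gradient flow preserves $\mathcal I_K$. Started at a point of $\mathcal I_K$ with $A=0$ and $v\ne0$, it converges exponentially to some $\theta_\infty\in\mathcal I_K$ with $f_{\theta_\infty}=f^\star$.
\end{theorem}

In both cases we bound the excess risk by a constant times $\|\nabla\cR\|^2$. This controls the remaining length of the trajectory, and so gives convergence of all the parameters at once (Appendix~\ref{app:flow}).

\section{Conclusion}

The head count for denoising comes from two facts of linear algebra. A direction ignored by the gate can carry a linear correction, and a trace is unchanged by conjugation. Neither fact relies on the shape of the sigmoid, and the argument extends to more components (Appendix~\ref{app:more}). For classification, the moments of the residual describe both the critical points and the dynamics. We have not addressed finite prompts, or whether training finds the two-head denoiser.

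\subsection*{AI use statement}

This paper, including its proofs, was written by an AI system. It has not been refereed or checked with a proof assistant.

\clearpage
\appendix
\part*{Appendix}

\paragraph{Location of the proofs.}
The main theorem uses only Appendices~\ref{app:heads}, \ref{app:forms} and~\ref{app:main}.

\medskip
\noindent
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Result} & \textbf{Proof}\\
\midrule
Proposition~\ref{prop:head} & Appendix~\ref{app:heads}\\
Theorem~\ref{thm:main} & Appendix~\ref{app:main}\\
Theorems~\ref{thm:eff} and~\ref{thm:saddle} & Appendix~\ref{app:landscape}, using Lemma~\ref{lem:res}\\
Theorems~\ref{thm:local} and~\ref{thm:krylov} & Appendix~\ref{app:flow}, using Lemmas~\ref{lem:res} and~\ref{lem:length}\\
\bottomrule
\end{tabular}

\section{Proof for Section~\ref{sec:heads}}
\label{app:heads}

\begin{proof}[Proof of Proposition~\ref{prop:head}]
Let $\Lambda(q)=\log\int e^{q^\top y}\,\mathrm d\mu(y)$, so that $T_{U,V}[\mu](z)=V\nabla\Lambda(Uz)$. The Gaussian moment-generating function gives $\Lambda(q)=\frac12q^\top Sq+\log\sum_k\pi_ke^{q^\top m_k}$. Its gradient is $Sq+\sum_k\alpha_k(q)m_k$.
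\end{proof}

\section{Proofs and Complements for Section~\ref{sec:den}}

\subsection{Closed forms (derivation of Equation~\eqref{eq:forms})}
\label{app:forms}

Within component $k$ we have $Z\sim\cN(m_k,\nu I_d)$, and the conditional mean of $X$ given $Z=z$ is $(1-a)z+am_k$. The posterior probability of that component is proportional to $\pi_ke^{-\|z-m_k\|^2/(2\nu)}$. As the centers have equal norm, it equals $\alpha_k(z/\nu)$. Averaging over $k$ gives the first formula. The second is Proposition~\ref{prop:head} with $S=\nu I_d$.

\subsection{Head count and separation (proof of Theorem~\ref{thm:main})}
\label{app:main}

\begin{proof}
\textbf{(i) Two heads.}
As $d\geq2$, there is a unit vector $n\perp e$. Let $\lambda=(1-a)/a$, and take $U_h=W_h/\nu$ with
\begin{equation}
\begin{aligned}
W_1&=\lambda I_d+(1-\lambda)ee^\top, &\qquad V_1&=aI_d-V_2,\\
W_2&=W_1+ne^\top, & V_2&=(1-2a)\,en^\top .
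\end{aligned}
\label{eq:heads}
\end{equation}
Since $e^\top W_h=e^\top$, both gates $B(W_hz)$ equal $B(z)$. By~\eqref{eq:forms}, the two heads add up to $(V_1W_1+V_2W_2)z+aB(z)$. This is $f^\star(z)$, because
\[
V_1W_1+V_2W_2=aW_1+V_2\,ne^\top=aW_1+(1-2a)ee^\top=(1-a)I_d .
\]

\textbf{(ii) One head.}
The condition $\gamma^2=\xi^2$ means $a=\frac12$, and then $W=I_d$, $V=\frac12I_d$ is a solution. Conversely, any solution satisfies
\[
\bigl(VW-(1-a)I_d\bigr)z=aB(z)-VB(Wz)\qquad\text{for all }z .
\]
The left side is linear and the right side is bounded, so both vanish. Thus $VW=(1-a)I_d$, and also $WV=(1-a)I_d$ because $a\neq1$. Differentiating the right side at $0$ gives $aJ=VJW$. Therefore
\[
a\tr J=\tr(JWV)=(1-a)\tr J .
\]
Since $\tr J>0$, we get $a=\frac12$.

\textbf{(iii) Separation.}
Conditional expectation is an orthogonal projection, so
\[
\cR_{\rm sq}(f)-\cR_{\rm sq}(f^\star)=\|f-f^\star\|_{L^2(\mu_Z)}^2 .
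\]
The equality in (iii) now follows from (i). A linear head is the linear map $z\mapsto V\bigl(\int yy^\top\mathrm d\mu(y)\bigr)Uz$, so every member of $\mathcal F_{\rm lin}$ is linear. Linear maps form a finite-dimensional, hence closed, subspace of $L^2(\mu_Z;\R^d)$. It remains to see that $f^\star$ lies outside it. Otherwise $f^\star$ would be linear everywhere, since it is continuous and $\mu_Z$ has a positive density. Then $B$ would be linear and bounded, hence zero, which contradicts $\tr J>0$.
\end{proof}

\subsection{More components (complement to Theorem~\ref{thm:main})}
\label{app:more}

Take any finite number of centers of equal norm, with positive weights, whose differences span a space $L$ of dimension $k\ge1$. Equation~\eqref{eq:forms} still holds with $B(z)=\sum_j\alpha_j(z/\nu)m_j$. This function is bounded and depends only on the projection of $z$ onto $L$. Moreover, $\nu J$ is the covariance matrix of the centers under $\pi$, so $\tr J>0$.

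The proofs of (ii) and of the linear gap therefore apply unchanged. If $2k\le d$, the proof of (i) applies as well: in~\eqref{eq:heads}, let $e$ and $n$ be $d\times k$ matrices with orthonormal columns in $L$ and $L^\perp$, respectively.

\section{Proofs for Section~\ref{sec:lda}}
\label{app:lda}

\subsection{The predictor (derivation of Equation~\eqref{eq:score})}
\label{app:model}

The tokens form a Gaussian mixture with centers $(m_1,1)$ and $(m_{-1},-1)$ and covariance $\operatorname{diag}(\Gamma,0)$. Also $U(x,0)=(A^\top x,u_{12}^\top x)$. In Proposition~\ref{prop:head}, the first center thus has weight
\[
\alpha=\sigma(s_0+\Delta^\top A^\top x+2u_{12}^\top x)=\sigma(s_0+s^\top x).
\]
The last output coordinate is $v^\top\Gamma A^\top x+(v^\top m_{-1}-v_{22})+\alpha\,(v^\top\Delta+2v_{22})$, which is~\eqref{eq:score}.

\subsection{The residual bound (preparation for Theorems~\ref{thm:eff}--\ref{thm:krylov})}

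Write the score~\eqref{eq:score} as $f=p^\top F_s$, and the Bayes score as $f^\star=p^{\star\top}F_s$, where
\[
F_s(x)=(x,1,\varphi_s(x)),\qquad p=(w,\,b+r/2,\,r),\qquad p^\star=(w^\star,b^\star,0).
\]
Functions inside an expectation are evaluated at $X$. Let $\cD$ be the logistic risk of $f$ minus that of $f^\star$. Define the residual and its moments by
\[
\rho=\sigma(f)-\sigma(f^\star),\qquad
g=\E[\rho F_s]=(G,g_0,g_1)\in\R^d\times\R\times\R .
\]
Let $\psi(t)=\log(1+e^t)$, so that $\psi'=\sigma$. Conditioning on $X$ shows that the risk of $f$ is $\E[\psi(f)-\sigma(f^\star)f]$. Hence
\begin{equation}
\cD=\E\bigl[\psi(f)-\psi(f^\star)-\psi'(f^\star)(f-f^\star)\bigr].
\label{eq:breg}
\end{equation}
All parameter derivatives of the integrand grow at most polynomially in $X$, locally uniformly in the parameters. The risk is therefore smooth, and its derivative in any parameter is $\E[\rho\,\partial f]$. In particular its gradient in $p$ is $g$. In the coordinates $(A,v,r,s)$ of~\eqref{eq:centered},
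\begin{equation}
\begin{aligned}
\nabla_A\cR&=G(\Gamma v)^\top, &\qquad \partial_r\cR&=g_1,\\
\nabla_v\cR&=\Gamma A^\top G+g_0\bar m, & \nabla_s\cR&=r\,\E[\rho\,\nabla_s\varphi_s].
\end{aligned}
\label{eq:grad}
\end{equation}
Passing from $\theta$ to these coordinates is a fixed linear bijection. It preserves critical points and strict saddles, and changes gradient norms by at most a constant factor.

\begin{lemma}[Residual bound]
\label{lem:res}
\leavevmode
\begin{enumerate}
\item[(a)] We have $0\le\cD\le g^\top(p-p^\star)$, and $\cD=0$ exactly when $f=f^\star$ on $\R^d$.
\item[(b)] On any compact set of pairs $(p,s)$ with $s\ne0$, there is a constant $C$ such that $\cD\le C\|g\|^2$.
\item[(c)] If $b^\star=0$, then for the scores $f(x)=w^\top x$ with $w$ in a compact set, there is a constant $C$ such that $\cD\le C\|G\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By strict convexity of $\psi$, the integrand in~\eqref{eq:breg} lies between $0$ and $\rho\,(f-f^\star)$, and vanishes only where $f=f^\star$. This gives (a), since the scores are continuous and $X$ has a positive density.

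Next, $\rho=\omega\,(f-f^\star)$ with $\omega=\int_0^1\sigma'\bigl(f^\star+t(f-f^\star)\bigr)\,\mathrm dt\in(0,\frac14]$. Thus $g=H(p-p^\star)$, where $H=\E[\omega F_sF_s^\top]$ is continuous in $(p,s)$. If $s\neq0$, then $\varphi_s$ is bounded and nonconstant, so the entries of $F_s$ are linearly independent and $H$ is positive definite. Now (a) reads $\cD\le g^\top H^{-1}g$, and compactness gives (b). For (c), use the same argument with $x$ in place of $F_s(x)$.
\end{proof}

\subsection{Critical points (proofs of Theorems~\ref{thm:eff} and~\ref{thm:saddle})}
\label{app:landscape}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
At a critical point $g=0$, so $\cD=0$ by Lemma~\ref{lem:res}(a). Conversely, minimizers are critical. Both sets are thus described by the identity $f=f^\star$. As the sigmoid is bounded, this identity forces $w=w^\star$ and makes $r\sigma(s_0+s^\top x)$ the constant $b^\star-b$. So $r=0$ or $s=0$, and the solutions are exactly $\cE_1\cup\cE_2$.
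\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Take $A=-\Gamma^{-1}$, $v=-w^\star$ and $s=0$, and choose $r$ with $r(\sigma(s_0)-\frac12)=s_0$. This is possible because $\sigma(s_0)=\frac12$ only when $s_0=0$. Then~\eqref{eq:centered} equals $f^\star$. Hence $\min\cR=\min\widetilde\cR$, and the minimizers of $\cR$ form $\Phi^{-1}(\cE_1\cup\cE_2)$.

Now let $\bar m\ne0$ and let $\theta$ be critical. If $G=0$, then~\eqref{eq:grad} gives $g_0=g_1=0$, so $\theta$ is a minimizer by Lemma~\ref{lem:res}(a).

If $G\neq0$, then $\nabla_A\cR=G(\Gamma v)^\top=0$ forces $v=0$. Differentiate this formula for $\nabla_A\cR$ at $v=0$. Its derivative in $A$ is zero, while its derivative in a direction $\delta v\ne0$ is $G(\Gamma\delta v)^\top\ne0$. The Hessian therefore has a principal submatrix $\bigl(\begin{smallmatrix}0&\beta\\ \beta&*\end{smallmatrix}\bigr)$ with $\beta\ne0$. Its determinant is negative, so $\theta$ is a strict saddle.
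\end{proof}

\subsection{Gradient flow (proofs of Theorems~\ref{thm:local} and~\ref{thm:krylov})}
\label{app:flow}

Write $\cD_t$ for the excess risk at $\theta_t$, so that $\dot\cD_t=-\|\dot\theta_t\|^2$. By Cauchy--Schwarz, $\|\theta_t-\theta_0\|^2\le t\,\cD_0$. Every flow is therefore defined for all $t\ge0$.

\begin{lemma}[Length of a trajectory]
\label{lem:length}
Let $\kappa>0$ and $0<T\le\infty$. If $\|\nabla\cR(\theta_t)\|\ge\kappa\sqrt{\cD_t}$ for all $t<T$, then
\[
\int_t^T\|\dot\theta_\tau\|\,\mathrm d\tau
\le\frac2\kappa\sqrt{\cD_t}
\le\frac2\kappa\sqrt{\cD_0}\;e^{-\kappa^2t/2}
\qquad(t<T).
\]
In particular, if $T=\infty$, the flow converges exponentially to a global minimizer.
\end{lemma}

\begin{proof}
If $\cD_t$ reaches $0$, the flow is stationary from then on. Before that,
\[
-\frac{\mathrm d}{\mathrm dt}\sqrt{\cD_t}
=\frac{\|\dot\theta_t\|^2}{2\sqrt{\cD_t}}
\ge\frac\kappa2\|\dot\theta_t\|
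\ge\frac{\kappa^2}2\sqrt{\cD_t}.
\]
Integrating the two lower bounds gives the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
At $\theta^\star$ we have $A\Gamma v=w^\star\neq0$, so $v\ne0$. Inside the given neighborhood, choose a closed ball of radius $\delta>0$ about $\theta^\star$ on which $v\neq0$ and $s\ne0$. By~\eqref{eq:grad},
\[
\|G\|=\frac{\|\nabla_A\cR\|}{\|\Gamma v\|},\qquad
|g_0|\le\frac{\|\nabla_v\cR\|+\|\Gamma A^\top G\|}{\|\bar m\|},\qquad
|g_1|=|\partial_r\cR| .
\]
So $\|g\|$ is at most a constant times $\|\nabla\cR\|$ on the ball. Lemma~\ref{lem:res}(b) then gives $\|\nabla\cR\|\ge\kappa\sqrt\cD$ there, for some $\kappa>0$.

For $\theta_0$ close enough to $\theta^\star$ we have $\|\theta_0-\theta^\star\|+\frac2\kappa\sqrt{\cD_0}<\delta$. If the flow first reached the boundary at a finite time $T$, Lemma~\ref{lem:length} would give $\|\theta_T-\theta^\star\|<\delta$, a contradiction. The lemma thus applies with $T=\infty$. The limit is a minimizer with $s\neq0$, so it lies in $\Theta_1$.
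\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:krylov}]
Here $\bar m=0$ and $s_0=b^\star=0$. On $\mathcal I_K$ we have $r=0$ and $s=0$, because $\Delta=2m\in K$. Hence $\varphi_s=0$ and $f_\theta(x)=w^\top x$, and both $\partial_r\cR$ and $\nabla_s\cR$ vanish. By~\eqref{eq:grad} and the chain rule, the vector field on $\mathcal I_K$, in the original parameters, is
\[
\dot A=-G(\Gamma v)^\top,\qquad \dot v=-\Gamma A^\top G,\qquad \dot u_{12}=0,\qquad \dot v_{22}=0 .
\]
The symmetric matrix $\Gamma$ preserves $K$ by Cayley--Hamilton, so it commutes with $P_K$. Thus $\dot AP_K=0$ and $P_K\dot v=0$. A smooth vector field tangent to a subspace leaves it invariant, which proves the first claim.

Now start from $A_0=0$ and $v_0\neq0$. Both $\|A_t\|^2$ and $\|v_t\|^2$ have derivative $-2G^\top A_t\Gamma v_t$. Hence $\|v_t\|^2=\|v_0\|^2+\|A_t\|^2$, and
\[
\|\nabla\cR(\theta_t)\|\ge\|\dot A_t\|\ge\lambda_{\min}(\Gamma)\,\|v_0\|\,\|G\| .
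\]
For linear scores, $\cD$ is a convex function of $w$ that vanishes only at $w^\star$. If $c>0$ is its minimum on the unit sphere about $w^\star$, then $\cD\ge c\|w-w^\star\|$ outside that sphere. As $\cD_t$ is nonincreasing, $w_t$ stays bounded. Lemma~\ref{lem:res}(c) now gives a constant $\kappa>0$ with $\|\nabla\cR(\theta_t)\|\ge\kappa\sqrt{\cD_t}$ for all $t$. By Lemma~\ref{lem:length}, the flow converges exponentially to a minimizer $\theta_\infty$. It lies in the closed set $\mathcal I_K$ and satisfies $f_{\theta_\infty}=f^\star$.
\end{proof}

\end{document}
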